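# Minimax Variance-Aware Regret for Contextual Bandits via Clipped Feel-Good Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits with a finite reward class $\mathcal F$ in which the subgaussian noise level $\sigma_t$ is revealed before each action. Write $\Lambda=\sum_t\sigma_t^2$ and $L\approx\log|\mathcal F|$, and let $d$ be an Eluder-type complexity of $\mathcal F$. The best known regret bounds are of order $\sqrt{dL\Lambda}+d$ (Li and Gu, 2025) and, for $K$ actions, $\sqrt{KL\Lambda}+dL$ (Jia et al., 2024). We present `FGTS-Clip`, a variant of Feel-Good Thompson sampling whose regret, in expectation and with high probability, is of order
$$d+\sqrt{KL\Lambda}+\min\big\{\sqrt{dL\Lambda},\,(KdL^2\Lambda)^{1/3}\big\}\qquad(\Lambda\ge1).$$
Here $K\le d$ is a single-context decoupling coefficient. It is at most the number of actions and can be small for infinite action sets. For $L\le d$ we prove a lower bound that matches up to powers of $\log T$, where $T$ is the horizon, until the variance-independent rate is reached. In particular, the cube-root term is necessary. More precisely, we identify the minimax regret for every individual variance sequence, and `FGTS-Clip` attains it without knowing the sequence in advance.

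## 1 Introduction

In a contextual bandit (Langford and Zhang, 2007), an agent repeatedly observes a context, takes an action, and receives a noisy reward. Guarantees stated in terms of the horizon $T$ are pessimistic when most observations are accurate. This has motivated bounds in terms of the total variance $\Lambda$, which are well understood for linear rewards (Zhou and Gu, 2022; Zhao et al., 2023; He and Gu, 2025). For a general class $\mathcal F$, the linear dimension splits into three quantities: the cost $K$ of exploring one context, the cost $d$ of extrapolating along a sequence of contexts, and the cost $L\approx\log|\mathcal F|$ of estimation. Since $L$ typically scales with the number of model parameters, we do not treat it as a negligible logarithm.

Thompson sampling (Thompson, 1933) explores by drawing a reward function from a posterior. Its Feel-Good variant (FGTS; Zhang, 2022) favors functions that promise high rewards and has regret $\tilde{\mathcal O}(\sqrt{KLT})$. Li and Gu (2025) designed a variance-aware version, `FGTS-VA`, and proved
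$$\mathbb E[\mathrm{Regret}(T)]\lesssim\sqrt{(1+\Lambda)\,d\log|\mathcal F|}+d. \tag{1.1}$$

The leading term of (1.1) contains $d$, which can be very large even with two actions. For finite action sets, Jia et al. (2024) replaced it by the number of actions, but their additive term is $dL$. Their lower bound does not involve $L$, so it does not show whether this trade is necessary. This leaves the following question:

> *Can one algorithm have both the leading term $\sqrt{KL\Lambda}$ and the additive term $d$? If not, what is the optimal regret?*

We show that the first answer is no, and we determine the optimal regret. Table 1 compares the results. Our contributions are as follows.

1. We propose `FGTS-Clip`, which combines a **clipped feel-good term** with optimistic tests. Its analysis uses a **clipped decoupling inequality**, which we derive from the ordinary one at the cost of a constant factor.
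2. We bound its regret by a constant times a **critical budget** $R^\star$, an explicit function of the variance sequence. We have $R^\star\lesssim\Psi(1+\Lambda)$, where
$$\Psi(\Lambda)=d+\sqrt{KL\Lambda}+\min\big\{\sqrt{dL\Lambda},\,(KdL^2\Lambda)^{1/3}\big\}. \tag{1.2}$$
This recovers (1.1) without extra logarithms, and it can be polynomially smaller than all the earlier bounds at once.
3. For $L\le d$, we prove a **matching lower bound for every variance sequence**, up to powers of $\log T$.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$. The symbols $\lesssim$ and $\mathcal O$ hide absolute constants. A tilde also hides logarithms of $T$ and $d$, but never $\log|\mathcal F|$.

**Table 1.** Regret with revealed variances, up to logarithms. Here $A\ge K$ is the number of actions. Jia et al. use the standard Eluder dimension for $d$ and assume bounded rewards with variance $\sigma_t^2$.

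| Result | Regret | Infinite action sets |
|---|---|---|
| `FGTS` (Zhang, 2022) | $\sqrt{KLT}$ | Yes |
| `VarCB` (Jia et al., 2024) | $\sqrt{AL\Lambda}+dL$ | No |
| `FGTS-VA` (Li and Gu, 2025) | $\sqrt{dL\Lambda}+d$ | Yes |
| **`FGTS-Clip` (this work)** | $\Psi(\Lambda)$ | Yes |
| Lower bound (Jia et al., 2024) | $\sqrt{\min\{A,d\}\Lambda}+\min\{d,\sqrt{AT}\}$ | |
| **Lower bound (this work)** | $\min\{T,\sqrt{KLT},\Psi(\Lambda)\}$ | |

## 2 Related Work

**Variance-aware algorithms.** Beyond linear models, second-order bounds were obtained by Wang et al. (2024) with distributional models, by Pacchiano (2024) with mean-reward models, and by Ye et al. (2025) under heavy tails. All have an Eluder-type dimension in the leading term. `VarCB` (Jia et al., 2024) avoids this. It plays an action on which plausible functions disagree by roughly $\sigma_t^2$ whenever one exists, and otherwise uses inverse gap weighting (Foster and Rakhlin, 2020). We borrow this test-then-randomize structure, with a different test and a threshold that depends on a regret budget. For large action spaces, Yin et al. (2026) proved first-order bounds, which scale with the optimal loss rather than the variance.

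**Feel-Good Thompson sampling.** The cumulative feel-good term and the single-context decoupling coefficient are due to Zhang (2022). Dann et al. (2021) introduced a sequential coefficient, and Li and Gu (2025) its weighted version. We use the setting, weights and sequential coefficient of the latter paper. Li et al. (2026) proved high-probability bounds for FGTS and left the variance-dependent case for future work. Like them, we treat the posterior normalizer as a supermartingale. Our optimistic steps maximize value minus loss, as in Liu et al. (2023).

**Variance-dependent lower bounds.** He and Gu (2025) gave lower bounds for prescribed variance sequences in linear bandits. Zhao et al. (2026) went beyond the total variance for linear bandits with a fixed action set. For general classes, Wei et al. (2020) and Jia et al. (2024) used a safe action together with risky actions that are rarely good, as in apple tasting (Helmbold et al., 2000). We start from the same construction. We then add a faint random code that keeps the Eluder dimension small while revealing little through the noise, in the spirit of wiretap coding (Wyner, 1975).

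## 3 Preliminaries

### 3.1 Contextual Bandits

At step $t\in[T]$, an adaptive adversary reveals a context $x_t$, an action set $\mathcal A_t$ and a number $\sigma_t\ge0$. The agent picks $a_t\in\mathcal A_t$ and observes $r_t=f_*(z_t)+\epsilon_t$, where $z_t=(x_t,a_t)$. The function $f_*$ belongs to a known finite class $\mathcal F$ of $[0,1]$-valued functions, with $|\mathcal F|\ge2$.

We assume that maxima over action sets are attained and fix a tie-breaking rule. Let $a_t^f$ be the maximizer of $f(x_t,\cdot)$ on $\mathcal A_t$, and let $\Delta_f=f-f_*$. The regret is
$$\mathrm{Regret}(T)=\sum_{t=1}^T\mathrm{reg}_t,\qquad \mathrm{reg}_t=f_*(x_t,a_t^{f_*})-f_*(z_t).$$
We write $\mathbb E_t$ for expectation given the past and $(x_t,\mathcal A_t,\sigma_t)$. The $\sigma$-field $\mathcal G_t$ additionally contains the agent's choices at step $t$.

**Subgaussian noise.** Our noise model is that of Li and Gu (2025).

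**Assumption 3.1.** For all $t$ and $s\in\mathbb R$, $\ \log\mathbb E[e^{s\epsilon_t}\mid\mathcal G_t]\le\sigma_t^2s^2/8$.

We set $\bar\sigma_t=\max\{\sigma_t,T^{-1/2}\}$, $\Lambda=\sum_t\sigma_t^2$ and $\bar\Lambda=\sum_t\bar\sigma_t^2\le1+\Lambda$.

**Reward function class.** We use the following complexity measure of Agarwal et al. (2023).

**Definition 3.2.** The generalized Eluder dimension is
$$\dim(\mathcal F)=\sup_{z_1,\dots,z_T}\ \sup_{\beta\in(0,T]^T}\ \sum_{t=1}^T\min\bigg\{1,\ \max_{f,g\in\mathcal F}\frac{\beta_t(f-g)^2(z_t)}{1+\sum_{s<t}\beta_s(f-g)^2(z_s)}\bigg\}.$$

### 3.2 Feel-Good Thompson Sampling

FGTS draws $f$ with probability proportional to $\exp(-\text{loss}(f)+\lambda\cdot\text{bonus}(f))$ and plays $a_t^f$. Li and Gu (2025) distinguish two bonuses. Type A is the sum $\sum_{s<t}f(x_s,a_s^f)$ over past steps, and its analysis involves one context at a time. Type B is the current value $f(x_t,a_t^f)$, and its analysis involves the whole sequence. `FGTS-VA` is of Type B. Our posterior is of Type A.

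## 4 Clipped Feel-Good Thompson Sampling

The algorithm takes three numbers $1\le K\le d$ and $L\ge1$, specified in Section 5.

**Budget.** For a candidate regret budget $R>0$, define a clipping level and a cost for step $t$:
$$w_t(R)=\begin{cases}\min\{1,\,dL\bar\sigma_t^2/R\}&R\ge d,\\ 1&R<d,\end{cases}\qquad
c_t(R)=\begin{cases}\min\big\{w_t(R),\ \frac{KL}{R}\big(\bar\sigma_t^2+w_t(R)^2\big)\big\}&R\ge L,\\ w_t(R)&R<L.\end{cases} \tag{4.1}$$
The two entries of the minimum are the prices of optimism and of posterior sampling. Both $w_t$ and $c_t$ are nonincreasing in $R$.

Let $R_t$ be the smallest $R\in\{K,2K,4K,\dots\}$ with $\sum_{s\le t}c_s(R)\le R$. This sequence is nondecreasing. An *epoch* is a maximal interval on which it is constant. Within an epoch with budget $R$, we abbreviate $w_t=w_t(R)$ and $c_t=c_t(R)$, and sums over $s<t$ include only steps of that epoch.

**Discounted values.** Define the loss, the excess loss and the discounted value of $f$ by
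$$\ell_t(f)=\sum_{s<t}\frac{(r_s-f(z_s))^2}{\bar\sigma_s^2},\qquad G_t(f)=\ell_t(f)-\min_{g}\ell_t(g),\qquad v_t(f)=f(x_t,a_t^f)-\frac{w_t}{L}\big(G_t(f)-L\big)_+. \tag{4.2}$$

**Posterior distribution.** With the bonuses $b_s$ set in Algorithm 1, let
$$p_t(f)\propto\exp\Big(-\ell_t(f)+\lambda\sum_{s<t}b_s(f)\Big),\qquad\lambda=\frac{L}{60R}. \tag{4.3}$$
Let $\mu_t(a)$ be the lowest median of $g(x_t,a)$ under $g\sim p_t$. Let $\hat a_t$ maximize $\mu_t$ over $\{a_t^f:f\in\mathcal F\}$, and put $\mu_t^*=\mu_t(\hat a_t)$. The *active* functions are those that promise more than $\mu_t^*$, and $W_t$ is the most that any of them claims above the median:
$$\mathcal S_t=\{f:v_t(f)>\mu_t^*\},\qquad W_t=\max_{f\in\mathcal S_t}\big[v_t(f)-\mu_t(a_t^f)\big]. \tag{4.4}$$
We set $W_t=0$ if $\mathcal S_t$ is empty.

> **Algorithm 1: `FGTS-Clip`.** For $t=1,\dots,T$:
>
> 1. Observe $(x_t,\mathcal A_t,\sigma_t)$. Compute $R_t$ and the quantities (4.1)–(4.4).
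> 2. *Optimistic step.* If $c_t=w_t$, let $f_t$ maximize $v_t$, play $a_t^{f_t}$, and set $b_t\equiv0$.
> 3. *Test step.* Otherwise, if $W_t>w_t$, let $f_t\in\mathcal S_t$ attain $W_t$, play $a_t^{f_t}$, and set $b_t\equiv0$.
> 4. *Sampling step.* Otherwise, draw $f_t\sim p_t$. Play $a_t^{f_t}$ if $f_t\in\mathcal S_t$, and play $\hat a_t$ if not. Set $b_t(f)=(v_t(f)-\mu_t^*)_+$ for all $f$.
> 5. Observe $r_t$.

In a sampling step, $b_t(f)\le W_t\le w_t$. Thus every bonus lies in $[0,w_t]$.

## 5 Main Results

We first define the two decoupling coefficients.

**Definition 5.1.** A number $d\ge1$ is a *sequential decoupling bound* if, for all $z_1,\dots,z_T$, all $f_t\in\mathcal F$, all $\beta_t\in(0,T]$ and all $\gamma>0$,
$$\sum_{t=1}^T\Delta_{f_t}(z_t)\le\sum_{t=1}^T\frac{\gamma}{\beta_t}\Big(1+\sum_{s=1}^{t-1}\beta_s\Delta_{f_t}(z_s)^2\Big)+\Big(1+\frac1{4\gamma}\Big)d. \tag{5.1}$$
A number $K\ge1$ is a *local decoupling bound* if, for every context $x$ and available action set, with greedy actions $a^f$, and for every distribution $p$ on $\mathcal F$,
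$$\mathbb E_{f\sim p}\,\Delta_f(x,a^f)\le\sqrt{K\,\mathbb E_{f,g\sim p}\,\Delta_g(x,a^f)^2}+\frac{2K}{T}, \tag{5.2}$$
where $f$ and $g$ are independent.

The smallest constant in (5.1) is the coefficient $\mathrm{dc}_{1,T,T}(\mathcal F)$ used by Li and Gu in (1.1). Condition (5.2) is that of Zhang (2022), weakened by the term $2K/T$.

**Relationship with other complexity measures.** Parts (a) and (b) below are due to Li and Gu (2025) and Zhang (2022), respectively. Part (c) shows that assuming $K\le d$ loses nothing.

**Proposition 5.2.**

(a) $\max\{1,\dim(\mathcal F)\}$ is a sequential decoupling bound.

(b) $K$ is a local decoupling bound if all action sets have at most $K$ elements, or if $f(x,a)=\langle\theta_f(x),\phi(x,a)\rangle$ for arbitrary maps $\theta_f,\phi$ into $\mathbb R^K$.

(c) Every sequential decoupling bound is a local decoupling bound.

The proof is in Appendix A. Our upper bound is stated in terms of the *critical budget*
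$$R^\star=\inf\Big\{R\ge K:\ \sum_{t=1}^Tc_t(R)\le R\Big\}.$$

**Theorem 5.3.** Suppose that Assumption 3.1 holds, that $d$ and $K\le d$ are sequential and local decoupling bounds, and that $L\ge\log(2|\mathcal F|d/K)$. Then `FGTS-Clip` satisfies
$$\mathbb E[\mathrm{Regret}(T)]\le500\,\mathbb E[R^\star].$$
If also $L\ge\log\big(4|\mathcal F|(2+\log_2T)/\delta\big)$, then with probability at least $1-\delta$,
$$\mathrm{Regret}(T)\le600R^\star+\log(2/\delta).$$

**Proposition 5.4.** The critical budget satisfies $R^\star\le\max\{K,T\}$ and
$$R^\star\le2\Psi(1+\Lambda), \tag{5.3}$$
$$R^\star\lesssim d+L+\sqrt{KL\bar\Lambda}+\sqrt{dL}\,\Big(KL\sum_t\bar\sigma_t^4\Big)^{1/4}, \tag{5.4}$$
$$R^\star\le\max\Big\{K,\ L,\ \sqrt{KL(T+\bar\Lambda)}\Big\}. \tag{5.5}$$

Both results are proved in Appendix B. We next state the lower bound, which is proved in Appendix D. Let $\iota=\log(2T)$ and let $C$ be a large absolute constant. An *admissible instance* consists of a fixed context sequence with at most $K$ actions, independent noise $\epsilon_t\sim\mathcal N(0,\sigma_t^2/4)$, and a class with
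$$\log|\mathcal F|\le CL\iota,\qquad\dim(\mathcal F)\le Cd\iota^4.$$
Its *minimax regret* is $\inf\max_{f_*\in\mathcal F}\mathbb E[\mathrm{Regret}(T)]$, where the infimum is over algorithms that know everything except $f_*$.

**Theorem 5.5.** Let $K$ be an integer, $2\le K\le d\le T$ and $1\le L\le d$.

(a) For every fixed sequence $\sigma_1,\dots,\sigma_T\ge0$, some admissible instance has minimax regret at least $R^\star/(C\iota)$.

(b) For every $\Lambda\in[0,T]$, some admissible instance with $\sum_t\sigma_t^2\le\Lambda$ has minimax regret at least $C^{-1}\min\{T,\sqrt{KLT},\Psi(\Lambda)\}$.

**Remark 5.6 (Comparison).** Replacing $K$ by $\max\{K,d/|\mathcal F|\}$ allows $L=3\log|\mathcal F|$. Since $\Psi(\Lambda)\le d+2\sqrt{dL\Lambda}$, Theorem 5.3 then implies (1.1) up to a constant. For large $\Lambda$, the leading term improves by a factor $\sqrt{d/K}$, even with infinitely many actions. Also,
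$$(KdL^2\Lambda)^{1/3}=(\sqrt{KL\Lambda})^{2/3}(dL)^{1/3}\le\sqrt{KL\Lambda}+dL,$$
so $\Psi$ is at most a constant times the rate of `VarCB`. This last comparison concerns rates only, since neither noise model contains the other.

**Remark 5.7 (Optimality).** Multiplying $d$ and $L$ by at most $\kappa\ge1$ multiplies $R^\star$ by at most $\kappa^2$, because the new cost at $\kappa^2R$ is at most the old cost at $R$. Hence Theorems 5.3 and 5.5(a) **match up to powers of $\log T$ for every variance sequence**. Similarly, part (b) matches Proposition 5.4, since $\Psi(1+\Lambda)\lesssim\Psi(\Lambda)$ for $L\le d$. Between the floor $d$ and the cap $\min\{T,\sqrt{KLT}\}$, there are three regimes:

| Total variance | $\Lambda\le K^2L/d$ | $K^2L/d\le\Lambda\le d^2L/K$ | $\Lambda\ge d^2L/K$ |
|---|---|---|---|
| Minimax regret | $\sqrt{dL\Lambda}$ | $(KdL^2\Lambda)^{1/3}$ | $\sqrt{KL\Lambda}$ |

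**Remark 5.8 (Example).** Take two actions, $L=d$, $\Lambda=d^2$ and $T=d^3$. All three earlier upper bounds in Table 1 are of order $d^2$. The minimax regret is $\tilde\Theta(d^{5/3})$, so the rate $\sqrt{KL\Lambda}+d\asymp d^{3/2}$ is **not attainable**. If the same total variance is spread evenly over the steps, however, (5.4) gives $\mathcal O(d^{3/2})$. The total variance alone therefore does not determine the regret.

## 6 Overview of Proof

### 6.1 Obstacle for a Type A Posterior

With weights $\bar\sigma_t^{-2}$, one observation decreases the log-normalizer of a Type A posterior by roughly the posterior mean of $\min\{1,\Delta_g(z_t)^2/\bar\sigma_t^2\}$. The right side of (5.2) contains the squared error without this truncation. The two are comparable only for bounded weights, which is why Li and Gu (2025, Section 6.1) turn to Type B and pay $d$ in the leading term.

### 6.2 Highlight of Proof Techniques

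**Technique 1: Clipped decoupling.** We keep the large weights and truncate the decoupling inequality instead.

**Lemma 6.1.** Let $K$ be a local decoupling bound. For every $w>0$, $\mathcal S\subseteq\mathcal F$ and distribution $p$,
$$\mathbb E_{f\sim p}\big[\mathbf 1_{\mathcal S}(f)\min\{w,\Delta_f(x,a^f)_+\}\big]\le\sqrt{8K\,\mathbb E_{f,g\sim p}\big[\mathbf 1_{\mathcal S}(f)\min\{w^2,\Delta_g(x,a^f)^2\}\big]}+\frac{4K}T.$$

The proof draws a sample from $p$, deletes the functions involved in large errors, and applies (5.2) to the rest. As a result, a sampling step costs about $\lambda K(\bar\sigma_t^2+w_t^2)$.

**Technique 2: Self-bounding tests.** In a test step, $W_t>w_t=dL\bar\sigma_t^2/R$. Up to the estimation error of the median, (5.1) gives
$$\sum W_t\lesssim d+\sqrt{dL\textstyle\sum\bar\sigma_t^2}\le d+\sqrt{R\textstyle\sum W_t},$$
where the sums run over test steps. So all tests together cost $\mathcal O(R)$. Since $w_t^2\le w_t$, the sampling steps cost about $KL\bar\Lambda/R+KdL^2\bar\Lambda/R^2$ in total. Equating this with $R$ produces the cube root.

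**Technique 3: Random fingerprints.** In the usual hard instance, the agent must search many risky context-action pairs for rare rewards of height $h$. The regret is at most of the order of the number of such pairs, and that number is also the Eluder dimension. We give each function a random binary *fingerprint* of height about $h/\sqrt d$. Most pairs of functions are then at distance about $h$ on any $\tilde{\mathcal O}(d)$ risky points, so the Eluder dimension drops to $\tilde{\mathcal O}(d)$. Yet one noisy observation reveals only about $h^2/(d\sigma^2)$ nats of the fingerprint. The fingerprints are therefore of little use during the first $dL\sigma^2/h^2$ risky actions.

## 7 Conclusion

We determined, up to powers of $\log T$, the minimax regret of contextual bandits with revealed variances as a function of $K$, $d$, $L\le d$ and the variance sequence. The results are statistical. `FGTS-Clip` enumerates $\mathcal F$, and an oracle-efficient version would be valuable. The lower bound is for the worst class with the given parameters, so structured classes may admit smaller regret. It would also be interesting to know whether the same rate holds when $\sigma_t^2$ bounds only the variance of the noise.

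## A Decoupling Coefficients

### A.1 Proof of Proposition 5.2

(a) Let $y_t$ be the $t$-th summand in Definition 3.2, and let $U_t=1+\sum_{s=1}^{t-1}\beta_s\Delta_{f_t}(z_s)^2$. If $y_t=1$, then $\Delta_{f_t}(z_t)\le y_t$. Otherwise,
$$\Delta_{f_t}(z_t)\le\sqrt{y_tU_t/\beta_t}\le\gamma U_t/\beta_t+y_t/(4\gamma).$$
Summing over $t$ gives (5.1).

(b) In both cases, the matrix $M_{g,f}=\sqrt{p(g)p(f)}\,\Delta_g(x,a^f)$ has rank at most $K$. Hence $\operatorname{tr}M\le\sqrt K\|M\|_F$, which implies (5.2).

(c) Let $V=\mathbb E_{f,g\sim p}\Delta_g(x,a^f)^2$. Draw $f_1,\dots,f_T$ independently from $p$, and apply (5.1) with $z_t=(x,a^{f_t})$ and $\beta_t=T$. Taking expectations and optimizing $\gamma$ gives
$$T\,\mathbb E_{f\sim p}\Delta_f(x,a^f)\le d+\sqrt{d(1+T^2V/2)}\le2d+T\sqrt{dV}.\qquad\square$$

### A.2 Proof of Lemma 6.1

We use the deletion method (Alon and Spencer, 2016). Let $\psi(f)=\mathbf 1_{\mathcal S}(f)\min\{w,\Delta_f(x,a^f)_+\}$. For independent $f,g\sim p$, define
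$$\rho=\mathbb P\big(f\in\mathcal S,\ |\Delta_g(x,a^f)|>w\big),\qquad V=\mathbb E\big[\Delta_g(x,a^f)^2\,\mathbf 1\{f\in\mathcal S,\ |\Delta_g(x,a^f)|\le w\}\big].$$
We must show that $\mathbb E\psi\le\sqrt{8K(w^2\rho+V)}+4K/T$.

Draw $f_1,\dots,f_n$ independently from $p$ and put $M_{ij}=\Delta_{f_i}(x,a^{f_j})$. Let $I$ be the set of $j$ such that $\psi(f_j)>0$ and $|M_{ij}|\le w$ for all $i\ne j$. Set
$$X=\sum_{j\in I}\psi(f_j),\qquad U=\sum_{i\ne j}M_{ij}^2\,\mathbf 1\{f_j\in\mathcal S,\ |M_{ij}|\le w\}.$$
Then $\mathbb EU\le n^2V$. Since $\psi\le w\mathbf 1_{\mathcal S}$, a union bound gives $\mathbb EX\ge n\mathbb E\psi-n(n-1)w\rho$.

For $j\in I$ let $u_j=\psi(f_j)/M_{jj}\in(0,1]$. Apply (5.2) to the distribution proportional to $\sum_{j\in I}u_j\delta_{f_j}$, and multiply by $\sum_{j\in I}u_j\le n$. This gives
$$X\le\sqrt{K\sum_{i,j\in I}u_iu_jM_{ij}^2}+\frac{2Kn}T\le\sqrt{K(wX+U)}+\frac{2Kn}T\le\frac X2+\frac{Kw}2+\sqrt{KU}+\frac{2Kn}T,$$
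where the second inequality holds because the diagonal terms equal $\psi(f_j)^2\le w\psi(f_j)$. The bound is trivial if $I$ is empty. Rearranging and taking expectations,
$$\mathbb E\psi\le\frac{Kw}n+(n-1)w\rho+2\sqrt{KV}+\frac{4K}T.$$
Take $n=\lceil\sqrt{K/\rho}\rceil$, or let $n\to\infty$ if $\rho=0$. The right side is then at most $2w\sqrt{K\rho}+2\sqrt{KV}+4K/T$, and Cauchy–Schwarz completes the proof. $\square$

## B Proof of Main Theorem

Theorem 5.3 follows from a bound for one epoch, which we prove in Appendix C.

**Lemma B.1.** Under the conditions of Theorem 5.3, condition on the information available when an epoch $\mathcal E$ with budget $R$ starts. There are nonnegative random variables $Y$ and $Y'$, each exceeding any $y\ge0$ with probability at most $|\mathcal F|e^{-y}$, such that
$$\sum_{t\in\mathcal E}\mathbb E_t[\mathrm{reg}_t]\le R\Big(27+\frac{60Y'}L+\frac{8d}{KL}(Y-L)_+\Big).$$

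Call $R$ *feasible* if $\sum_{t=1}^Tc_t(R)\le R$. By monotonicity, every $R>R^\star$ is feasible. Every $R\ge T$ is feasible because $c_t\le1$.

*Proof of Theorem 5.3.* We have $R_T\le2R^\star$, so the budgets of the epochs that occur sum to at most $4R^\star$. There are at most $2+\log_2T$ possible budgets.

Integrating the tails shows that $\mathbb E(Y-L)_+$ and $\mathbb E(Y'-L)_+$ are at most $|\mathcal F|e^{-L}\le K/(2d)$. Since $L\ge1$, the conditional expected regret of an epoch is at most $(27+90+4)R$. Summing over the epochs that occur gives $\mathbb E[\mathrm{Regret}(T)]\le484\,\mathbb E[R^\star]$.

Under the additional condition on $L$, with probability at least $1-\delta/2$ we have $Y,Y'\le L$ in every epoch. On this event, $\sum_t\mathbb E_t[\mathrm{reg}_t]\le348R^\star$. Since $\mathrm{reg}_t\in[0,1]$, we also have $\mathbb E_te^{\mathrm{reg}_t}\le\exp((e-1)\mathbb E_t[\mathrm{reg}_t])$. By Markov's inequality, with probability at least $1-\delta/2$,
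$$\mathrm{Regret}(T)\le(e-1)\sum_t\mathbb E_t[\mathrm{reg}_t]+\log(2/\delta).$$
The claim follows because $348(e-1)<600$. $\square$

*Proof of Proposition 5.4.* The bound $\max\{K,T\}$ was noted above. Let $\rho_0=\sqrt{dL\bar\Lambda}$ and $\rho_1=(2KL\rho_0^2)^{1/3}$. For $R\ge d$ we have $\sum_tw_t(R)\le\rho_0^2/R$, so $\max\{d,\rho_0\}$ is feasible. This proves (5.3) when $\rho_0\le\rho_1$.

If $\rho_1<\rho_0$, then $\rho_0>2KL$ and hence $\rho_1>2KL\ge L$. For $R\ge L$,
$$\sum_tc_t(R)\le\frac{KL}R\Big(\bar\Lambda+\sum_tw_t(R)^2\Big). \tag{B.1}$$
Using $w_t^2\le w_t$ in (B.1) shows that $\max\{d,\sqrt{2KL\bar\Lambda},\rho_1\}$ is feasible, which completes (5.3).

For (5.4), use $w_t^2\le d^2L^2\bar\sigma_t^4/R^2$ in (B.1), which is valid for $R\ge d$. For (5.5), use $w_t^2\le1$. $\square$

## C Proof of Lemma B.1

Fix the epoch $\mathcal E$. Whether $t\in\mathcal E$ is known before the action at step $t$, so the supermartingales below may be stopped when the epoch ends.

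Let $\Delta\ell_t(f)=\bar\sigma_t^{-2}\big(\Delta_f(z_t)^2-2\epsilon_t\Delta_f(z_t)\big)$ be the loss of $f$ at step $t$ minus that of $f_*$. Assumption 3.1 and $\sigma_t\le\bar\sigma_t$ give
$$\mathbb E\big[e^{-\Delta\ell_t(f)}\mid\mathcal G_t\big]\le\exp\big(-\Delta_f(z_t)^2/(2\bar\sigma_t^2)\big). \tag{C.1}$$

### C.1 Discounted Values

We begin with a standard least-squares argument (cf. Russo and Van Roy, 2013). Define
$$Q_t(f)=\sum_{s<t}\frac{\Delta_f(z_s)^2}{\bar\sigma_s^2},\qquad Y=\max_{f\in\mathcal F,\,t\in\mathcal E}\Big[\frac{Q_t(f)}2-\ell_t(f)+\ell_t(f_*)\Big]\ge0.$$
By (C.1), the exponential of the bracket is a supermartingale starting at $1$. Ville's maximal inequality and a union bound give $\mathbb P(Y>y)\le|\mathcal F|e^{-y}$. The definition of $Y$ also gives
$$G_t(f_*)\le Y,\qquad Q_t(f)\le2G_t(f)+2Y. \tag{C.2}$$
Put $\zeta=(Y-L)_+/L$ and $\Xi=\zeta\sum_{t\in\mathcal E}w_t$. By (4.2) and (C.2),
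$$\mathrm{reg}_t\le v_t(f_*)-f_*(z_t)+\zeta w_t,\qquad \mathbb E_t[\mathrm{reg}_t]\le v_t(f_*)-\mathbb E_t[f_*(z_t)]+\zeta w_t. \tag{C.3}$$

Next, $c_t\ge(K/d)w_t$. Indeed, if $R\ge d$, then $KL\bar\sigma_t^2/R\ge(K/d)w_t$. If $R<d$, then $w_t=1$ and $KL/R\ge K/d$. Together with the definition of $R_t$, this gives
$$\sum_{t\in\mathcal E}c_t\le R,\qquad\Xi\le\frac{dR}{KL}(Y-L)_+. \tag{C.4}$$

**Lemma C.1.** Let $\mathcal B\subseteq\mathcal E$ be any set of steps with $w_t<1$ and $a_t=a_t^{f_t}$. Then
$$\sum_{t\in\mathcal B}\big(v_t(f_t)-f_*(z_t)\big)\le\frac12\sum_{t\in\mathcal B}w_t+\Xi+4R.$$

*Proof.* We may assume that $\mathcal B$ is nonempty. Then $R\ge d$, and $w_t=dL\bar\sigma_t^2/R$ on $\mathcal B$. Apply (5.1) to the steps of $\mathcal B$ with $\beta_t=\bar\sigma_t^{-2}$ and $\gamma=d/(10R)$. To reach length $T$, append entries with function $f_*$ and weight $T$; these contribute at most $\gamma$ in total. We obtain
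$$\sum_{t\in\mathcal B}\Delta_{f_t}(z_t)\le\sum_{t\in\mathcal B}\frac{w_t}{10L}\big(1+Q_t(f_t)\big)+\gamma+d+\frac{5R}2.$$
The last three terms sum to at most $4R$. By (C.2),
$$1+Q_t(f_t)\le2(G_t(f_t)-L)_++5L+2L\zeta.$$
Subtracting the discounts $\frac{w_t}L(G_t(f_t)-L)_+$ from both sides proves the claim. $\square$

### C.2 Posterior Potential

For test and sampling steps, define
$$I_t=\mathbb E_t\,\mathbb E_{g\sim p_t}\min\{1,\Delta_g(z_t)^2/\bar\sigma_t^2\},\qquad\bar b_t=\mathbb E_{g\sim p_t}b_t(g),\qquad X_t=\lambda\big(b_t(f_*)-\bar b_t\big)+\frac{I_t}3-\lambda^2w_t^2,$$
where $g$ is independent of $a_t$. For optimistic steps, let $X_t=0$. Test and sampling steps occur only when $R\ge L$, so in these steps $\lambda\le1/60$.

**Lemma C.2.** The variable $Y'=(\sum_{t\in\mathcal E}X_t)_+$ satisfies $\mathbb P(Y'>y)\le|\mathcal F|e^{-y}$.

*Proof.* Define
$$Z_t=\sum_{f\in\mathcal F}\exp\Big(\sum_{s<t}\big[-\Delta\ell_s(f)+\lambda b_s(f)-\lambda b_s(f_*)\big]\Big).$$
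This process starts at $|\mathcal F|$, and the term $f=f_*$ shows that $Z_t\ge1$. In a test or sampling step,
$$\mathbb E_t\frac{Z_{t+1}}{Z_t}\le e^{-\lambda b_t(f_*)}\,\mathbb E_t\mathbb E_{g\sim p_t}\Big[e^{\lambda b_t(g)}\Big(1-\tfrac13\min\{1,\Delta_g(z_t)^2/\bar\sigma_t^2\}\Big)\Big]\le e^{-\lambda b_t(f_*)}\Big(1+\lambda\bar b_t+\lambda^2w_t^2-\frac{I_t}3\Big)\le e^{-X_t}.$$
The first inequality uses (C.1) and $e^{-y/2}\le1-\min\{1,y\}/3$ for $y\ge0$. The second uses $1\le e^y\le1+y+y^2$ for $y\in[0,1]$.

In an optimistic step, (C.1) gives $\mathbb E_tZ_{t+1}\le Z_t$. Thus $Z_t\exp(\sum_{s<t}X_s)$ is a nonnegative supermartingale, and Ville's inequality gives the claim. $\square$

The quantity $I_t$ also controls the error $e_t=|\mu_t(a_t)-f_*(z_t)|$ of the median. At least half of the mass of $p_t$ satisfies $|\Delta_g(z_t)|\ge e_t$. Hence $y_t=\min\{1,e_t^2/\bar\sigma_t^2\}$ has $\mathbb E_ty_t\le2I_t$. Since $e_t\le1$, we have $e_t\le\bar\sigma_t\sqrt{y_t}+y_t$, and so
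$$\mathbb E_te_t\le\bar\sigma_t\sqrt{2I_t}+2I_t. \tag{C.5}$$

### C.3 Summing the Three Kinds of Steps

In optimistic and test steps the action is not randomized, so $\mathbb E_t[\mathrm{reg}_t]=\mathrm{reg}_t$.

**Optimistic steps.** Here $w_t=c_t$. If $w_t=1$, then $\mathrm{reg}_t\le c_t$. For the other steps, apply (C.3), the inequality $v_t(f_*)\le v_t(f_t)$, and Lemma C.1. With (C.4), this gives
$$\sum_{\text{optimistic}}\mathrm{reg}_t\le5R+2\Xi. \tag{C.6}$$

**Test steps.** Here $w_t<W_t\le1$. Whether or not $f_*$ is active, $v_t(f_*)\le\mu_t^*+W_t\le v_t(f_t)+W_t$. Moreover, $v_t(f_t)-f_*(z_t)$ lies within $e_t$ of $W_t$. Therefore (C.3) and Lemma C.1 give, respectively,
$$\mathrm{reg}_t\le2W_t+e_t+\zeta w_t,\qquad\sum_{\text{test}}W_t\le\frac12\sum_{\text{test}}W_t+\Xi+4R+\sum_{\text{test}}e_t.$$
Combining these,
$$\sum_{\text{test}}\mathrm{reg}_t\le16R+5\Xi+5\sum_{\text{test}}e_t. \tag{C.7}$$

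**Sampling steps.** We claim that
$$\mu_t^*+b_t(f_t)-f_*(z_t)\le\mathbf 1_{\mathcal S_t}(f_t)\min\{w_t,\Delta_{f_t}(z_t)_+\}+e_t.$$
If $f_t$ is inactive, the left side equals $\mu_t(\hat a_t)-f_*(x_t,\hat a_t)\le e_t$. If $f_t$ is active, it equals $v_t(f_t)-f_*(z_t)$, which is at most $\Delta_{f_t}(z_t)$ and at most $w_t+e_t$. This proves the claim.

Put $\tau_t^2=\bar\sigma_t^2+w_t^2$, and note that $\min\{w_t^2,y^2\}\le\tau_t^2\min\{1,y^2/\bar\sigma_t^2\}$ for all $y$. Since $v_t(f_*)\le\mu_t^*+b_t(f_*)$, the claim and Lemma 6.1 give
$$v_t(f_*)-\mathbb E_t[f_*(z_t)]\le b_t(f_*)-\bar b_t+\sqrt{8K\tau_t^2I_t}+\frac{4K}T+\mathbb E_te_t. \tag{C.8}$$

**Combining the bounds.** Let $D_t=5e_t$ in a test step, and let $D_t$ be the left side of (C.8) in a sampling step. In both cases,
$$D_t\le b_t(f_*)-\bar b_t+\sqrt{50K\tau_t^2I_t}+10I_t+\frac{4K}T\le\frac{X_t}\lambda+76\lambda K\tau_t^2+\frac{4K}T.$$
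The first inequality uses (C.5). The second uses $\sqrt{50K\tau_t^2I_t}\le I_t/(6\lambda)+75\lambda K\tau_t^2$ and $10\le1/(6\lambda)$.

In these steps $\lambda K\tau_t^2=c_t/60$. By (C.4) and $K\le R$, we get $\sum_tD_t\le60RY'/L+6R$. Adding (C.6), (C.7), and (C.3) for the sampling steps,
$$\sum_{t\in\mathcal E}\mathbb E_t[\mathrm{reg}_t]\le27R+8\Xi+\frac{60RY'}L.$$
The bound on $\Xi$ in (C.4) completes the proof of Lemma B.1. $\square$

## D Proof of the Lower Bound

Throughout this appendix, $K,d,L,T$ are as in Theorem 5.5. Define
$$\Phi(n,\sigma,h)=\min\Big\{hn,\ \sqrt{KLn(h^2+\sigma^2)},\ d\big(h+L\sigma^2/h\big)\Big\}.$$

**Lemma D.1.** Let $n\ge2$, $h\in(0,1]$ and $\sigma\ge0$. If at least $n$ steps have $\sigma_t\ge\sigma$, then some admissible instance has minimax regret at least $\Phi(n,\sigma,h)/2048$.

### D.1 Proof of Theorem 5.5

For every variance sequence, Lemma D.1 applies with
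$$\Phi_0=\Phi(T,0,1)=\min\{T,\sqrt{KLT},d\}\ge K.$$

(a) Let $R=R^\star/2$. If $R<K$, the bound $\Phi_0$ suffices. Otherwise $\sum_tc_t(R)>R$. Since $L\le d$, the first formula for $c_t$ in (4.1) remains valid for $R<L$: there $w_t=1$ and the other entry exceeds $1$.

Order the steps by decreasing $\sigma_t$. As $\sum_{n\le T}1/n\le2\iota$, there is an $n$ such that the $n$-th step $t$ in this order has $nc_t(R)>R/(2\iota)$. Let $h=w_t(R)$. Then
$$hn>\frac R{2\iota},\qquad KLn(h^2+\bar\sigma_t^2)>\frac{R^2}{2\iota},\qquad d\big(h+L\bar\sigma_t^2/h\big)\ge R,$$
where the last inequality follows from the definition of $w_t$. Hence $\Phi(n,\bar\sigma_t,h)\ge R/(2\iota)$.

If $n\ge2$ and $\bar\sigma_t=\sigma_t$, Lemma D.1 finishes the proof. In the remaining cases $\Phi(n,\bar\sigma_t,h)\le2\Phi_0$, so $\Phi_0$ suffices. Indeed, if $n=1$, then $\Phi\le1$. If $\bar\sigma_t^2=1/T$, then $\Phi\le\min\{T,\sqrt{2KLT}\}$ and
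$$\Phi\le\min\{hT,\ d+dL/(hT)\}\le d+\sqrt{dL}\le2d.$$

(b) Define
$$\rho=\min\{T,\sqrt{KLT},\sqrt{dL\Lambda},(KdL^2\Lambda)^{1/3}\},\qquad\rho'=\min\{T,\sqrt{KL\Lambda}\}.$$
The target $\min\{T,\sqrt{KLT},\Psi(\Lambda)\}$ is at most $\Phi_0+\rho+\rho'$. Since $\Phi_0\ge2$, it suffices to realize each of $\rho$ and $\rho'$ when it is at least $2$.

For $\rho$, let $n=\lceil\max\{\rho,\rho^2/(KL)\}\rceil\le T$. Give $n$ steps the value $\sigma_t^2=\Lambda/n$ and the others zero. Then $dL\Lambda/n\ge\rho/2$, so $\Phi(n,\sqrt{\Lambda/n},1)\ge\rho/2$.

For $\rho'$, give every step the value $\sigma_t^2=\Lambda/T$. Since $dL\Lambda/\rho'\ge\rho'$, we have $\Phi(T,\sqrt{\Lambda/T},\rho'/T)\ge\rho'$. $\square$

### D.2 Proof of Lemma D.1

**Step 1: Parameters.** Write $\Phi=\Phi(n,\sigma,h)$ and let $P=\lfloor\min\{n/2,\Phi/h\}\rfloor$. Then $P\ge1$ and $hP\ge\Phi/4$. Define
$$k=\min\{K-1,P\},\qquad u=\min\Big\{1+\Big\lfloor\frac{\sigma^2}{256h^2}\Big\rfloor,\Big\lfloor\frac Pk\Big\rfloor\Big\},$$
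$$B=\Big\lfloor\frac P{ku}\Big\rfloor,\qquad m=\min\Big\{\Big\lfloor\frac nB\Big\rfloor,2P\Big\},\qquad q=\frac{ku}m.$$
There will be $B$ blocks of $m$ steps, each with $k$ risky actions. The parameters satisfy
$$P/2\le kuB\le P,\qquad q\le1/2,\qquad qB\le1028L. \tag{D.1}$$
The first statement holds because $ku\le P$, and the second because $n/B\ge2P/B\ge2ku$. The third is clear if $B=1$. If $B\ge2$, then $ku\le P/2$, so the minima defining $k$ and $u$ equal their first entries. Thus $ku\ge K(1+\sigma^2/h^2)/514$, and
$$qB\le P/m\le\max\{2P^2/(kun),1/2\}\le1028L.$$

Set $\varepsilon=0$ if $P\le2d$, and $\varepsilon=h/(4\sqrt d)$ otherwise. In the second case, $P\le d(1+L\sigma^2/h^2)$ implies $\sigma>0$ and
$$P\le2dL\sigma^2/h^2. \tag{D.2}$$
Finally, let $N=\lceil e^{C_0L\iota}\rceil$ for a large absolute constant $C_0$.

**Step 2: A random class.** Let $\nu(0)=1-q$ and $\nu(a)=q/k$ for $a\in[k]$. All these masses are at least $1/T$. For $j\in[N]$, $i\in[B]$ and $a\in[k]$, independently draw a *spike* $s_j(i)\sim\nu$ and a uniform *fingerprint* bit $\xi_j(i,a)$. Call this collection the codebook $\mathcal C$. Define $\mathcal F=\{f_1,\dots,f_N\}$ by
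$$f_j(i,0)=\frac h2,\qquad f_j(i,a)=\frac{3h}4\mathbf 1\{s_j(i)=a\}+\varepsilon\,\xi_j(i,a)\quad(a\in[k]).$$
Action $0$ is safe and the others are risky. In context $i$, action $s_j(i)$ is optimal for $f_j$, and every other action has gap at least $h/4$.

Choose $Bm\le n$ steps with $\sigma_t\ge\sigma$, and divide them in time order into $B$ blocks of $m$ steps. Show context $i$ in block $i$. At all other steps, show a context on which every function vanishes.

**Step 3: The dimension is small.** Call $(z_l,g_l,g'_l)_{l\le n'}$ an *eluding sequence* if $g_l,g_l'\in\mathcal F$ and
$$(g_l-g_l')^2(z_l)>\sum_{l'<l}(g_l-g_l')^2(z_{l'})\quad\text{for all }l.$$
Its points are distinct, and they are among the $kB\le P$ risky pairs $(i,a)$. If $\varepsilon=0$, its length is therefore at most $2d$.

Suppose that $\varepsilon>0$. Let $r$ be the least integer with $r^2\ge64\max\{d,\log N\}$ and $r\ge32\iota$, so $r^2\lesssim d\iota^2$. Assume that an eluding sequence of length $5r^2$ exists.

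The nonzero values of $|f_j-f_{j'}|$ lie in $\{\varepsilon,\ 3h/4-\varepsilon,\ 3h/4,\ 3h/4+\varepsilon\}$. Repeated uses of one unordered pair of functions need strictly increasing values, so each pair is used at most four times. The last $4r^2$ entries thus give a graph on $[N]$ with at least $r^2$ edges. This graph contains a forest with $r$ edges, because a graph whose spanning forest has $r'$ edges has at most $r'^2$ edges.

For each edge of this forest, the two functions have squared distance less than $h^2$ on the first $r^2$ points. Their fingerprints therefore differ on fewer than $h^2/\varepsilon^2=16d\le r^2/4$ of these points.

For a fixed forest and fixed points, the disagreement indicators are independent fair bits. By Hoeffding's inequality and a union bound, such a configuration exists with probability at most
$$T^{r^2}N^{2r}e^{-r^3/8}\le e^{-r^3/16}\le\frac1{512T}.$$
Outside this event, Lemma E.1 gives $\dim(\mathcal F)\lesssim d\iota^4$, and the instance is admissible.

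**Step 4: The agent learns little.** Let $f_*=f_J$, with $J$ uniform on $[N]$ and independent of $\mathcal C$. Fix an agent, which may depend on $\mathcal C$, and let $\mathbb P$ be the joint law. We will show that
$$\mathbb E_{\mathbb P}[\mathrm{Regret}(T)]\ge hP/256. \tag{D.3}$$
Suppose not. Then the expected number of plays of risky actions other than the spike is at most $P$.

Fix a block $i$, let $S=s_J(i)$, and let $H$ be the history up to the end of that block. Let $\mathbb Q$ be the law obtained by deleting the term $\frac{3h}4\mathbf 1\{S=a\}$ from the rewards of block $i$. The laws $\mathbb P$ and $\mathbb Q$ agree before block $i$, and they agree on the event $\{S=0\}$.

Let $V$ record the spikes $s_J(i')$ for $i'<i$, together with the bit $\xi_J(i',s_J(i'))$ at each nonzero spike. Its entropy is at most $Bq\log(2ek/q)\le2056L\iota$, by (D.1) and $k/q\le T$.

To bound $I_{\mathbb Q}(J;H\mid\mathcal C,V)$, compare with the law in which all fingerprint terms not recorded in $V$ are also deleted. This reference law depends on $J$ only through $V$, so the expected KL divergence to it bounds the conditional mutual information. The reward means differ in at most $P+m\le3P$ steps in expectation, and each such step contributes at most $2\varepsilon^2/\sigma^2$. By (D.2), the total is at most $L$; it is zero if $\varepsilon=0$. Hence
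$$I_{\mathbb Q}(J;H\mid\mathcal C)\le2057L\iota.$$

Let $\pi_j=\mathbb Q(J=j\mid\mathcal C,H)$. Call $j$ *heavy* if $\pi_j>N^{-1/2}$ and *light* otherwise, and let $\theta$ be the total posterior mass of the heavy indices. These indices have uniform mass at most $N^{-1/2}$. By data processing, $\mathrm{KL}(\pi\,\|\,\mathrm{Unif})\ge\frac\theta2\log N-\log2$. The expectation of the left side is the mutual information above. For large $C_0$ we obtain $\mathbb E_{\mathbb Q}\theta\le1/8$, and so
$$\mathbb Q(\theta>1/2)\le1/4. \tag{D.4}$$

**Step 5: The current spike stays hidden.** Let $\mathbb U$ have the same reward mechanism as $\mathbb Q$, but with uniformly random actions. The density $d\mathbb Q/d\mathbb U$ is at most $K^T$ and depends only on $(\mathcal C,H)$. We may therefore use the same posterior $\pi$ under both laws.

Under $\mathbb U$, the vector $(s_j(i))_{j\in[N]}$ is independent of $J$, $H$ and the rest of the codebook taken together. It is therefore independent of $\pi$. Since $\sum_{j\text{ light}}\pi_j^2\le N^{-1/2}$, Hoeffding's inequality gives, for each $a\in\{0,\dots,k\}$,
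$$\mathbb U\Big(\sum_{j\text{ light}}\pi_j\mathbf 1\{s_j(i)=a\}<\big(\tfrac34-\theta\big)\nu(a)\Big)\le\exp\Big(-\frac{\sqrt N}{8T^2}\Big).$$
The $\mathbb Q$-probability that this happens for some $a$ is at most $K^{T+1}\exp(-\sqrt N/(8T^2))$, which is at most $1/4$ for large $C_0$. Together with (D.4), this shows that the event
$$\Omega=\big\{\mathbb Q(S=a\mid\mathcal C,H)\ge\nu(a)/4\ \text{ for all }a\big\}$$
has $\mathbb Q(\Omega)\ge1/2$.

**Step 6: Regret in one block.** Let $X$ be the number of risky actions played at least $u$ times in block $i$. On $\{S=0\}$, the regret of the block is at least $huX/4$. The contribution of this event is at least
$$\frac{hu}4\,\mathbb E_{\mathbb Q}\big[X\mathbf 1\{S=0\}\big]\ge\frac{hu}{32}\,\mathbb E_{\mathbb Q}[X\mathbf 1_\Omega]. \tag{D.5}$$

Let $M$ be the event that $S\ne0$ and action $S$ is played fewer than $u$ times in the block. On $M$, the regret of the block is at least $(m-u)h/4\ge hm/8$. By the definition of $\Omega$,
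$$\mathbb Q(M)\ge\frac q{4k}\mathbb E_{\mathbb Q}[(k-X)\mathbf 1_\Omega].$$

To pass from $\mathbb Q$ to $\mathbb P$, condition on $(\mathcal C,J)$ with $S\neq0$. Stop at the end of the block or, if earlier, at the $u$-th play of $S$ in the block, before its reward is seen. The stopped history determines $M$ and contains at most $u-1$ rewards whose laws differ under $\mathbb P$ and $\mathbb Q$. The KL divergence is zero if $u=1$, and at most $2(u-1)h^2/\sigma^2\le1/128$ otherwise. By Pinsker's inequality, $\mathbb P(M)\ge\mathbb Q(M)-q/16$.

Since $qm=ku$, the contribution of $M$ is at least
$$\frac{hu}{32}\,\mathbb E_{\mathbb Q}[(k-X)\mathbf 1_\Omega]-\frac{hku}{128}. \tag{D.6}$$
Adding (D.5) and (D.6), each block has expected regret at least $hku/128$. Summing over the blocks gives at least $hkuB/128\ge hP/256$. This contradicts our supposition and proves (D.3).

**Step 7: Fixing the class.** The codebook takes finitely many values, and the agent in (D.3) may depend on it. Hence the optimal Bayes regret for a given codebook has mean at least $hP/256$. It is always at most $hT$, so the exceptional codebooks of Step 3 contribute at most $h/512$ to this mean. Some admissible instance therefore has Bayes regret, and hence minimax regret, at least $hP/512\ge\Phi/2048$. $\square$

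## E Auxiliary Lemma

**Lemma E.1.** Suppose that a class of $[0,1]$-valued functions has no eluding sequence longer than $D\ge1$. Then $\dim(\mathcal F)\lesssim D\iota^2$.

*Proof.* Fix points and weights in Definition 3.2. Let $y_t$ be the $t$-th summand, and let $\varphi_t$ be the difference of a pair of functions attaining it. The steps with $\beta_t\le1/T$ contribute at most $1$ in total. Divide the others into $\mathcal O(\iota)$ groups, within each of which the weights differ by at most a factor of $2$.

Fix a group and $y\in(0,1]$, and let $\mathcal I$ be the set of steps in the group with $y_t\ge y$. For $t\in\mathcal I$, we have $\varphi_t(z_t)\ne0$ and
$$\sum_{s\in\mathcal I,\,s<t}\varphi_t(z_s)^2\le\frac{2\varphi_t(z_t)^2}{y}.$$
Select each element of $\mathcal I$ independently with probability $y/4$. Keep a selected $t$ if the sum of $\varphi_t(z_s)^2$ over the earlier selected $s$ is less than $\varphi_t(z_t)^2$. By Markov's inequality, a selected step is kept with probability at least $1/2$.

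The kept steps form an eluding sequence, so $|\mathcal I|\,y/8\le D$. Thus the $j$-th largest summand in the group is at most $8D/j$, and the group contributes at most $8D(1+\log T)$. Summing over the groups proves the lemma. $\square$
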